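\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Non-uniqueness of viscosity solutions for superprocesses with a Lipschitz branching rate, and a sharp criterion for uncontrolled deterministic motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li gave a comparison theorem for continuous viscosity solutions of the Hamilton-Jacobi-Bellman (HJB) equation of a controlled superprocess, in the case where the branching rate $\gamma$ is identically zero. We show that this restriction cannot be removed under the same assumptions, namely bounded Lipschitz coefficients.

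Let $\omega$ be a concave modulus of continuity. If $\int_0^1 r\,\omega(r)^{-2}dr$ is finite, we construct an equation with no spatial diffusion, with bounded Lipschitz coefficients, with $\sqrt\gamma$ of modulus $\omega$ and with a smooth terminal cost, which has a continuum of bounded continuous viscosity solutions. For every constant volatility we also construct such coefficients for which comparison fails. In these examples $\gamma$ is not bounded away from zero. If the integral is infinite, we prove comparison among continuous functions of polynomial growth for all bounded controlled branching rates with $\sqrt\gamma$ of modulus $\omega$, provided that there is no spatial diffusion and that the drift is bounded, Lipschitz and uncontrolled. In that class the criterion is therefore necessary and sufficient.
\end{abstract}

\bigskip
\noindent{\bf Keywords.} Controlled superprocesses, viscosity solutions, comparison theorem, non-uniqueness, Watanabe-Yamada condition

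\section{Introduction}\label{sec1}

A comparison theorem is what allows the HJB equation to identify the value function of a control problem. In finite dimensions the standard theorem covers degenerate equations whose diffusion matrix has a Lipschitz square root \cite{CIL}. For a controlled superprocess the state is a finite measure, and the role of the diffusion matrix is played by the branching rate $\gamma$, which multiplies the second linear derivative.

Controlled superprocesses were introduced by Ocello \cite{Oc}, who proved a verification theorem. Remark 5.2 of \cite{Oc} suggests that a comparison theorem could be reached through finitely supported measures, as Cox, K\"allblad, Larsson and Svaluto-Ferro \cite{CKLS} did for measure-valued martingales. Li \cite{Li} defined continuous viscosity solutions for the equation with bounded Lipschitz drift $b$, volatility $\sigma$ and branching rate $\gamma\geq0$. Theorem 5.4 of \cite{Li} says that the value function is such a solution if it is continuous, and Theorem 5.5 gives comparison and uniqueness when $\gamma\equiv0$. Comparison theorems have since been obtained for equations that govern the marginal measures of branching diffusions \cite{EHLT} and for interacting branching particle systems \cite{Oc2}.

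We ask how much of the uniqueness theorem of \cite{Li} survives when branching is present. Suppose that $\sqrt\gamma$ has a concave modulus of continuity $\omega$, and put
\begin{equation}\label{eq:I}
I(\omega)=\int_0^1\frac{r\,dr}{\omega(r)^2}.
\end{equation}
When $I(\omega)<\infty$, Theorem \ref{thm:main} gives a linear equation with $\sigma=0$ that satisfies the assumptions of \cite{Li} and has a continuum of bounded continuous viscosity solutions with the same smooth terminal cost. The value function is continuous and is only one of them. The coefficients have derivatives that are H\"older continuous of every order less than one, and they can be made arbitrarily small. Corollary \ref{cor:sigma} shows that comparison can fail for any constant $\sigma$. When $I(\omega)=\infty$, Theorem \ref{thm:comp} proves comparison for controlled branching rates, provided that $\sigma=0$ and $b$ is Lipschitz and uncontrolled. For $\omega(r)=r\log^p(1/r)$ near zero, the threshold is thus $p=1/2$. In particular a log-Lipschitz square root is not enough.

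The integral \eqref{eq:I} comes from Watanabe and Yamada \cite{WY}. They used its divergence to prove pathwise uniqueness for multidimensional SDEs, and showed its sharpness in dimension at least three by a time change of Brownian motion. Non-uniqueness in law rules out comparison among semicontinuous functions; see \cite{CK}. It does not by itself produce two \emph{continuous} solutions. In the example of \cite{WY} the exceptional point is never reached from elsewhere, so letting the process wait there changes expected costs at that point only. In Girsanov's example \cite{Gi} the exceptional point is reached, but the squared diffusion coefficient is not Lipschitz. A linear elliptic equation with non-Lipschitz coefficients and no comparison principle is given in \cite{Br}. We know of no earlier example, even in finite dimensions, that has several continuous solutions for every $\omega$ with $I(\omega)<\infty$.

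Two difficulties have to be overcome. First, we need a diffusion with an almost Lipschitz coefficient that can both enter and leave its degenerate set near the same point. We let an independent Brownian coordinate switch, at all scales, between the expanding noise of \cite{WY} and a contracting geometric noise. The new solutions then pay a cost proportional to the local time that this coordinate accumulates on the degenerate set, and a cusp hides the cost from all test functions. Second, the diffusion has to be a function of a superprocess for \emph{every} initial measure, with bounded Lipschitz coefficients. The obvious coordinates $\la\phi,\mu\ra$ with $\phi$ of compact support fail, because their noise degenerates when a large mass sits where $\phi$ is small. We use nonlinear coordinates and cancel their It\^o correction by the drift.

Section \ref{sec2} fixes the setting. Section \ref{sec3} contains the examples, and Section \ref{sec4} the comparison theorem.

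\section{Notations and Preliminaries}\label{sec2}

Throughout, $c$ and $C$ are positive constants that may change from line to line. We fix an even smooth function $\chi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

\subsection{Space of finite measures}

Let $M=M(\R)$ be the space of finite measures on $\R$ with the weak topology. We metrize it by
$$d(\mu,\lambda)=\sup\{\la\phi,\mu-\lambda\ra:\ |\phi|\le1,\ \mathrm{Lip}(\phi)\le1\}.$$
The first and second linear derivatives of $F:M\to\R$ are written $DF(\mu,x)$ and $D^2F(\mu,x,x')$. A \emph{test function} is an element of the class $C_b^{1,(2,2)}$ of \cite[Section 2]{Li}: the functions $\varphi$, $\partial_t\varphi$, $D\varphi$, $D^2\varphi$, and the spatial derivatives of the last two up to order two, are bounded and jointly continuous. Test functions are used only locally, so bounds on sets of bounded mass suffice. A function of $\mu$ is \emph{cylindrical} if it depends only on finitely many integrals $\la\phi,\mu\ra$ with $\phi\in C_b^\infty(\R)$.

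A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. Then $\omega(r)/r$ is nonincreasing and $\omega(r)\ge\omega(1)\min\{r,1\}$.

\subsection{The HJB equation}

Let $A\subset\R$ be compact. The coefficients $b,\sigma$ and $\gamma\ge0$ are bounded continuous functions on $\R\times M\times A$. The running cost $f(x,\mu,a)$ and the terminal cost $g(\mu)$ are continuous and have \emph{polynomial growth}, that is, they are bounded by $C(1+\mu(\R))^p$ for some $p\ge1$. The equation is
\begin{equation}\label{eq:hjb}
-\partial_tV-\HH[V]=0\quad\text{on }[0,T)\times M,
\end{equation}
where
$$\HH[\varphi](t,\mu)=\int_\R\inf_{a\in A}\Big[b\,\partial_xD\varphi+\tfrac12\sigma^2\partial_x^2D\varphi+\tfrac12\gamma\,D^2\varphi(t,\mu,x,x)+f\Big]\mu(dx).$$
For a test function $\varphi$, the function $\HH[\varphi]$ is continuous.

\begin{definition}
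A continuous function $U$ on $[0,T]\times M$ is a viscosity subsolution (respectively supersolution) of \eqref{eq:hjb} if $\partial_t\varphi+\HH[\varphi]\ge0$ (respectively $\le0$) at each point of $[0,T)\times M$ where $U-\varphi$ has a local maximum (respectively minimum), for each test function $\varphi$. A viscosity solution has both properties.
\end{definition}

Our condition on the branching rate is
\begin{equation}\label{eq:root}
\big|\sqrt{\gamma(x,\mu,a)}-\sqrt{\gamma(x',\mu',a)}\big|\le C\,\omega\big(|x-x'|+d(\mu,\mu')\big).
\end{equation}

\begin{definition}
A pair $(b,\gamma)$ is $\omega$-regular if \eqref{eq:root} holds, $b$ and $\gamma$ are bounded, independent of $a$ and cylindrical in $\mu$, and their first derivatives, in $x$ and in the finitely many integrals, are bounded and H\"older continuous of every order less than one on the convex range of these variables.
\end{definition}

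\begin{remark}
An $\omega$-regular pair is globally Lipschitz. The distance in \cite{Li} is built from an unspecified sequence of functions and is at most a multiple of $d$. Hence Theorem \ref{thm:comp} applies to coefficients that are regular for that distance. Conversely, our examples satisfy the same bounds for that distance once multiples of their finitely many functions $\phi$ are included in the sequence.
\end{remark}

\subsection{Uncontrolled superprocesses}

Suppose that $A$ is one point, $f=0$, and $b,\sigma,\gamma$ are bounded and Lipschitz. A \emph{superprocess} is a continuous $M$-valued process such that, for each $\phi\in C_b^2(\R)$,
$$\la\phi,\mu_t\ra-\int^t\la b\phi'+\tfrac12\sigma^2\phi'',\mu_s\ra\,ds$$
is a martingale with bracket $\int^t\la\gamma\phi^2,\mu_s\ra ds$, the coefficients being evaluated at $\mu_s$. Uniqueness in law is not assumed. As in \cite{Li}, the value function $V(t,\mu)$ is the infimum of $E[g(\mu_T)]$ over all superprocesses started from $\mu$ at time $t$.

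We use two known facts. A superprocess exists from every initial measure: freeze the measure argument on a fine time grid and take a weak limit (see also \cite{MR}). Moreover, $\varphi(t,\mu_t)-\int^t(\partial_t\varphi+\HH[\varphi])(s,\mu_s)ds$ is a martingale for each test function $\varphi$; this is the It\^o formula of \cite[Proposition 4.2]{Oc} and \cite[Section 3]{Li}.

\begin{lemma}\label{lem:mart}
Let $U$ be bounded and continuous. Suppose that, along some superprocess started from $(t,\mu)$, the process $U(s,\mu_s)$ is a submartingale up to a stopping time that is almost surely larger than $t$. Then $U$ satisfies the subsolution condition at $(t,\mu)$. The same holds for supermartingales and the supersolution condition.
\end{lemma}

\begin{proof}
Suppose that $U-\varphi$ has a local maximum at $(t,\mu)$ and that $\partial_t\varphi+\HH[\varphi]<0$ there. Stop also on leaving a small neighborhood of $(t,\mu)$, and call the resulting time $\theta$. Then
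$0\le E[U(\theta,\mu_\theta)]-U(t,\mu)\le E[\varphi(\theta,\mu_\theta)]-\varphi(t,\mu)<0$,
which is absurd. For supermartingales, change signs.
\end{proof}

\section{Non-uniqueness of viscosity solutions}\label{sec3}

In this section $A$ is one point, $f=0$, and $\omega$ is a modulus with $I(\omega)<\infty$.

\begin{theorem}[Non-uniqueness]\label{thm:main}
Let $I(\omega)<\infty$ and $\sigma=0$. There are an $\omega$-regular pair $(b,\gamma)$ and a bounded smooth cylindrical function $g$ such that, for every $T>0$, Equation \eqref{eq:hjb} has a continuum of bounded viscosity solutions with terminal value $g$. The value function is continuous and is one of these solutions.
\end{theorem}

We first construct the solutions in four dimensions, and then transfer them to $M$.

\subsection{A degenerate diffusion in four dimensions}

We begin by regularizing $\omega$. The function
$$p_0(v)=e^{-2v}\omega(e^{-v})^{-2}+(1+v)^{-2},\qquad v\ge0,$$
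is nonincreasing, and it is integrable because $I(\omega)<\infty$. For $r>0$ define
$$p(r)=\int_0^\infty p_0(v)\,e^{-\frac1{50}\sqrt{1+(v+\log r)^2}}\,dv,\qquad \tau(r)=\int_0^r p(r')\frac{dr'}{r'},$$
and put $\rho=\sqrt\tau$ and $k=\sqrt{200/p}$. By Fubini's theorem $\tau$ is finite, with $\tau(0)=0$. Let a dot denote $r\,d/dr$. Differentiating under the integral gives the first two of the inequalities
\begin{equation}\label{eq:p}
|\dot p|\le p/50,\qquad |\ddot p|\le p,\qquad \dot\tau=p\le\tau/50.
\end{equation}
The third follows by integrating the first from $0$. For $r\le1/e$, the values $v\in[\log(1/r)-1,\log(1/r)]$ give $p(r)\ge c\,p_0(\log(1/r))$. Therefore, for $0<r\le2$,
\begin{equation}\label{eq:k}
k(r)\le C\min\{\omega(r)/r,\ \log(4/r)\},\qquad \rho(r)\ge c\,r^{1/100}.
\end{equation}

For $(y,z)\in\R\times\R^3$ let $\beta_0(y,z)=\chi(y)$ and
\begin{equation}\label{eq:beta}
\beta_i(y,z)=\chi(|z|)\,k(|z|)\Big[z_i+\chi\Big(\frac{y}{\rho(|z|)}\Big)(|z|-z_i)\Big],\qquad i=1,2,3,
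\end{equation}
with $\beta_i(y,0)=0$. For $0<|z|\le1$ we have $\beta_i=k|z|$ where $|y|\le\rho(|z|)$, and $\beta_i=kz_i$ where $|y|\ge2\rho(|z|)$. These are the expanding and the contracting regimes.

\begin{lemma}\label{lem:beta}
Each $\beta_i$ is bounded and has modulus $C\omega$. The gradient of $\beta_i^2$ is bounded and H\"older continuous of every order less than one.
\end{lemma}

\begin{proof}
Let $i\ge1$. By \eqref{eq:p} and $\rho(r)\ge cr$, we have $|\nabla^j\beta_i|\le Ck(|z|)|z|^{1-j}$ for $j=0,1,2$ and $0<|z|\le2$. Take two points at distance $\eta$. If one of them has $|z|<2\eta$, both values of $\beta_i$ are at most $C\omega(\eta)$ in size by \eqref{eq:k}. Otherwise $|\nabla\beta_i|\le C\omega(\eta)/\eta$ on the segment between them. The same argument applies to $\nabla\beta_i^2$, since $|\nabla^j\beta_i^2|\le C|z|^{2-j}\log^2(4/|z|)$.
\end{proof}

Let $B^0,\dots,B^3$ be independent Brownian motions and consider
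\begin{equation}\label{eq:sde}
dY=\chi(Y)\,dB^0,\qquad dZ^i=\beta_i(Y,Z)\,dB^i,\quad i=1,2,3.
\end{equation}
The coefficients are bounded, and Lipschitz on $\{|z|\ge\eta\}$ for each $\eta>0$. So there is a pathwise unique solution up to $\zeta=\inf\{t:Z_t=0\}$. We continue it by $Z_t=0$ for $t\ge\zeta$. This defines a strong Markov process, and the set $\{|z|\le2\}$ is invariant. Let $L$ be the local time of $Y$ at $0$, normalized so that $|Y|-L$ is a martingale. Write $\tau_t=\tau(|Z_t|)$.

We record three consequences of It\^o's formula, valid before $\zeta$.

\emph{Everywhere.} Since $|\beta_i|\le k|z|$ and $|\nabla^2\tau(|z|)|\le Cp/|z|^2$, the drift of $\tau_t$ is bounded. Hence
\begin{equation}\label{eq:speed}
E[\tau_t]\le\tau_0+Ct.
\end{equation}

\emph{Expanding regime.} The generator acts on a radial function $F$ as $\frac12k^2(\ddot F+\dot F)$. By \eqref{eq:p}, $\tau_t$ has drift at least $98$ and bracket rate $200p\le4\tau_t$. Consequently
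\begin{equation}\label{eq:expand}
\rho_t=\sqrt{\tau_t}\ \text{ has drift at least }48/\rho_t\text{ and bracket rate at most }1.
\end{equation}

\emph{Contracting regime.} Here $dZ^i=kZ^idB^i$, so each coordinate is either always zero or never zero. The process $Q=\sum_i|Z^i|^{1/2}$ has drift $-k^2Q/8$ and bracket rate at most $k^2Q^2/4$. Let $N=Q^2$, so that $|Z|\le N\le6|Z|$. Then $\log N$ has drift at most $-k^2/4$ and bracket rate at most $k^2$. The drift of $\tau(N)$ is therefore at most $(-\frac14+\frac1{100})k^2p(N)=-48\,p(N)/p(|Z|)$. Using \eqref{eq:p} again, we get
\begin{equation}\label{eq:contract}
\tau(N_t)\text{ has drift at most }-1,\qquad \tau_t\le\tau(N_t)\le2\tau_t.
\end{equation}

The next lemma says that the line $\{z=0\}$ is hit quickly from all nearby points, including those with $y=0$.

\begin{lemma}\label{lem:hit}
For each $\eps>0$, $\sup_y\PP_{y,z}(\zeta>\eps)\to0$ as $z\to0$.
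\end{lemma}

\begin{proof}
The process $Y$ depends only on $B^0$, which is independent of $B^1,B^2,B^3$. So \eqref{eq:speed} and \eqref{eq:contract} also hold under the conditional law $\bar\PP$ given $B^0$.

Fix $K\ge2$. Call $t$ \emph{good} if $|Y_s|\ge2\sqrt{Kt}$ for all $s\in[t,Kt]$. Suppose that $t$ is good and that
\begin{equation}\label{eq:range}
\tau(|z|)\le t,\qquad Kt<\min\{\eps,\tau(1)\}.
\end{equation}
On $\{\zeta>t\}$ let $\theta=\zeta\wedge Kt\wedge\inf\{s\ge t:\tau_s\ge Kt\}$. The process is in the contracting regime during $[t,\theta)$. By \eqref{eq:contract} and \eqref{eq:speed},
$$\bar E\big[(\tau_\theta+\theta-t)1_{\{\zeta>t\}}\big]\le2\bar E[\tau_t]\le Ct.$$
On $\{\zeta>Kt\}$ we have $\tau_\theta+\theta-t\ge(K-1)t$. Hence $\bar\PP(\zeta>\eps)\le C/(K-1)$, with $C$ independent of $K$.

It remains to find a good time. There is $c_K>0$ such that every small enough $t$ is good with conditional probability at least $c_K$, given the path of $Y$ up to time $t/2$. If $|Y_{t/2}|\le1/2$, this follows from Brownian scaling, because $Y$ moves as a Brownian motion in $[-1,1]$. Otherwise $|Y|$ stays above $1/4$ until time $Kt$ with probability at least $1/2$.

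For $t_j=(2K)^{-j}$ the intervals $[t_j/2,Kt_j]$ do not overlap. The number $n(z)$ of small enough $t_j$ that satisfy \eqref{eq:range} tends to infinity as $z\to0$. Thus
$$\sup_y\PP_{y,z}(\zeta>\eps)\le(1-c_K)^{n(z)}+C/(K-1).$$
Let $z\to0$ and then $K\to\infty$.
\end{proof}

Fix $T>0$ and $0<s_0<\min\{T,1\}$, and let $h(s)=(s-s_0)_+^3$. Fix also $r_0\in(0,1]$ with $\tau(r_0)\le1$. The next lemma expresses that the line can be left near $y=0$.

\begin{lemma}\label{lem:cusp}
There is $\eps_0>0$ such that, for $0\le s\le T$ and $0<|z|<r_0$,
$$E_{0,z}|Z_s|^2\ge\eps_0\Big(h(s)\rho(|z|)+E_{0,z}\int_0^{s\wedge\zeta}h(s-t)\,dL_t\Big).$$
\end{lemma}

\begin{proof}
Let $\Psi(\xi)=(1-\xi)_+^3(1+4\xi)$ for $\xi\ge0$. This is a $C^2$ function with $\Psi(0)=\Psi'(0)=1$. On $[0,1]$,
$$\Psi-\xi\Psi'=(1-\xi)^2(1+2\xi+12\xi^2),\qquad \Psi''=(1-\xi)(48\xi-18)\ge-29(1-\xi)^2.$$
Put $\xi_t=|Y_t|/\rho_t$ and $\Phi_t=\rho_t\Psi(\xi_t)$, with $\Phi_\zeta=0$. Let $\theta_0$ be the first time at which $|Z|=r_0$, and let $\theta=s\wedge\zeta\wedge\theta_0$.

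The function $\rho\Psi(|y|/\rho)-|y|$ is $C^2$ in $(y,\rho)$ for $\rho>0$. So $\Phi-L$ is an It\^o process before $\theta$. Its drift is zero when $\xi_t\ge1$. When $\xi_t<1$, the process is in the expanding regime and $\chi(Y_t)=1$. Denote the bracket rate of $\rho_t$ by $v_t\le1$. As $Y$ and $\rho$ are orthogonal, \eqref{eq:expand} shows that the drift is at least
$$\frac1{\rho_t}\Big[48(\Psi-\xi\Psi')+\tfrac12(1+v_t\xi^2)\Psi''\Big](\xi_t)\ge\frac{(48-29)(1-\xi_t)^2}{\rho_t}\ge0.$$
On $\{\xi_t<1\}$ the process $h(s-t+\tau_t)$ also has nonnegative drift, because $h$ is nondecreasing and convex and $\tau_t$ has drift at least $98$. Its covariation with $\Phi$ has rate $2\rho_tv_t\,h'\,(\Psi-\xi\Psi')\ge0$. We integrate by parts, stop at $|Z|=1/n$ and let $n\to\infty$. Since $h(s-t+\tau_t)\ge h(s-t)$, this gives
\begin{equation}\label{eq:barrier}
h(s)\rho(|z|)+E\int_0^\theta h(s-t)\,dL_t\le E\big[\Phi_\theta\,h(s-\theta+\tau_\theta)\big].
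\end{equation}

The variable on the right is bounded. It vanishes unless $|Z_\theta|=r_0$, or $\theta=s$ and $\tau_\theta>s_0$. So it is at most $C|Z_\theta|^2$. Next, $\int_\theta^{s\wedge\zeta}h(s-t)dL_t$ vanishes unless $|Z_\theta|=r_0$, and its conditional expectation at time $\theta$ is at most $h(T)\sqrt T$. So its mean is at most $CE|Z_\theta|^2$ as well. Finally $E|Z_\theta|^2\le E|Z_s|^2$, because $Z$ is a bounded martingale.
\end{proof}

Fix a nonnegative $G\in C_b^\infty(\R^3)$ with $G(z)=|z|^2$ for $|z|\le2$. A \emph{weight} is a nondecreasing function $\ell$ on $[0,T]$ with $0\le\ell\le\eps_0h$. For a weight $\ell$ define
\begin{equation}\label{eq:u}
u_\ell(s,y,z)=E_{y,z}\Big[G(Z_s)+\int_{s\wedge\zeta}^s\ell(s-t)\,dL_t\Big].
\end{equation}
We write $u_0$ when $\ell=0$. For every weight, $u_\ell(0,y,z)=G(z)$. The law of $Y$ does not depend on $z$, so Lemma \ref{lem:cusp} gives, for $|z|<r_0$,
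\begin{equation}\label{eq:cusp}
u_\ell(s,0,z)-u_\ell(s,0,0)=E_{0,z}\Big[|Z_s|^2-\int_0^{s\wedge\zeta}\ell(s-t)\,dL_t\Big]\ge\eps_0h(s)\rho(|z|).
\end{equation}

\begin{lemma}\label{lem:cont}
The function $u_\ell$ is bounded and continuous on $[0,T]\times\R^4$.
\end{lemma}

\begin{proof}
The function $E_yL_t=E_y|Y_t|-|y|$ is continuous in $(t,y)$ and at most $\sqrt t$. Therefore
$$J(s,y):=E_y\int_0^s\ell(s-t)\,dL_t=\int E_y[L_{(s-v)_+}]\,d\ell(v)$$
is bounded and continuous. By the strong Markov property,
$$u_\ell(s,y,z)=E_{y,z}\big[G(Z_s)+J(s-s\wedge\zeta,\,Y_{s\wedge\zeta})\big].$$
Let $(y_n,z_n)\to(y,z)$, and drive all the solutions by the same Brownian motions. Then $Y^n\to Y$ uniformly on $[0,T]$ in probability. It suffices to show the same for $Z^n\to Z$, and that $\zeta_n\wedge T\to\zeta\wedge T$ in probability.

Let $\theta=T\wedge\inf\{t:|Z_t|\le\eta\}$. The coefficients are Lipschitz on $\{|z|\ge\eta/2\}$, so $\sup_{t\le\theta}|Z^n_t-Z_t|\to0$ in probability. With probability tending to one, we then have $\zeta_n\ge\theta$, and $|Z^n_\theta|\le2\eta$ if $\theta<T$. Given $\eps>0$, apply Lemma \ref{lem:hit} at time $\theta$. For small $\eta$ and large $n$, outside an event of probability $\eps$, either $\theta=T$ or both $\zeta$ and $\zeta_n$ lie in $[\theta,\theta+\eps]$. The oscillations of $Z$ and $Z^n$ on this interval are $O(\sqrt\eps)$ in $L^2$, since the coefficients are bounded. Letting $\eps\to0$ proves both claims.
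\end{proof}

\subsection{Transfer to superprocesses}

Let $\Gamma=(\Gamma_0,\Gamma_*):M\to\R\times\R^3$ be a smooth cylindrical map, with $\Gamma_*=(\Gamma_1,\Gamma_2,\Gamma_3)$. Put
$$U_\ell(t,\mu)=u_\ell(T-t,\Gamma(\mu)).$$

\begin{lemma}\label{lem:lift}
Let $O\subset M$ be open, and suppose that the following hold.
\begin{itemize}
\item[(a)] Along every superprocess started in $O$, until it leaves $O$, the processes $\Gamma_i(\mu_s)$ are orthogonal local martingales with bracket rates $\beta_i(\Gamma(\mu_s))^2$.
\item[(b)] From each $\mu\in O$ with $\Gamma_*(\mu)=0$ there is a superprocess along which $\Gamma_*=0$ until it leaves $O$.
\item[(c)] For each $\mu\in O$ with $\Gamma(\mu)=0$ there is $e\in C_b(\R)$ such that $\mu^\eps=(1+\eps e)\mu$ satisfies $\Gamma_0(\mu^\eps)=0$ for small $\eps$, and $\frac d{d\eps}\Gamma_*(\mu^\eps)|_{\eps=0}\ne0$.
\end{itemize}
Then, for every weight $\ell$, the function $U_\ell$ satisfies the subsolution and supersolution conditions at all points of $[0,T)\times O$.
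\end{lemma}

\begin{proof}
By the Markov property,
\begin{equation}\label{eq:mg}
u_\ell(s-t,Y_t,Z_t)+\int_{t\wedge\zeta}^t\ell(s-v)\,dL_v,\qquad 0\le t\le s,
\end{equation}
is a martingale. By (a), on an extension of the probability space, $\Gamma(\mu_\cdot)$ solves \eqref{eq:sde} until the exit from $O$. By pathwise uniqueness it coincides with $(Y,Z)$ until the earlier of that time and $\zeta$. For the superprocess in (b), it coincides with $(Y,Z)$ until the exit from $O$. Fix $(t,\mu)\in[0,T)\times O$.

If $\Gamma_*(\mu)\ne0$, the integral in \eqref{eq:mg} vanishes up to the positive time $\zeta$. Lemma \ref{lem:mart} gives both conditions.

If $\Gamma_*(\mu)=0$, use the superprocess in (b). The integral in \eqref{eq:mg} is nondecreasing, which gives the supersolution condition. If $\Gamma_0(\mu)\ne0$, the integral vanishes until $Y$ hits $0$. If $T-t\le s_0$, it vanishes identically. In these two cases we also get the subsolution condition.

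There remains the case $\Gamma(\mu)=0$ and $T-t>s_0$. By (c), \eqref{eq:cusp} and \eqref{eq:k},
$$U_\ell(t,\mu^\eps)-U_\ell(t,\mu)\ge c\,|\eps|^{1/100}$$
for small $\eps$, while $\varphi(t,\mu^\eps)-\varphi(t,\mu)=O(\eps)$ for every test function $\varphi$. So $U_\ell-\varphi$ cannot have a local maximum at $(t,\mu)$, and the subsolution condition holds there.
\end{proof}

The next proposition provides (a) on the whole space.

\begin{proposition}\label{prop:embed}
Let $\sigma=0$. Let $\beta_0,\dots,\beta_3$ be any functions on $\R^4$ with the properties in Lemma \ref{lem:beta}, such that $\beta_i=0$ when the $i$-th coordinate is at most $-2$. Then there are a smooth cylindrical map $\Gamma$ and an $\omega$-regular pair $(b,\gamma)$ for which (a) and (c) hold with $O=M$.
\end{proposition}

\begin{proof}
For $i=0,\dots,3$ write $x_i=x-10i$, and define
$$\phi_i(x)=(1-x_i^2)\chi(x_i/2),\qquad \psi_i(x)=x_i^2\chi(x_i/2),$$
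$$w_i(\mu)=\sqrt{1+\la\psi_i,\mu\ra},\qquad \Gamma_i(\mu)=\la\phi_i,\mu\ra-w_i(\mu)-2.$$
The function $\Gamma_i$ depends only on the restriction of $\mu$ to $\{|x_i|\le4\}$, and these four intervals are disjoint. For $|x_i|\le2$ we have
\begin{equation}\label{eq:D}
D\Gamma_i=1-x_i^2-\frac{x_i^2}{2w_i},\qquad \partial_xD\Gamma_i=-\frac{(2w_i+1)x_i}{w_i},\qquad D^2\Gamma_i(\mu,x,x)=\frac{x_i^4}{4w_i^3}.
\end{equation}
Let $v_i(\mu)=\int\chi(x_i)^2D\Gamma_i(\mu,x)^2\mu(dx)$. We claim that
\begin{equation}\label{eq:v}
\Gamma_i(\mu)\ge-2\quad\Longrightarrow\quad v_i(\mu)\ge1/8.
\end{equation}
Let $\nu$ be the restriction of $\mu$ to $\{|x_i|\le1\}$ and let $m=\la1-x_i^2,\nu\ra$. Since $\phi_i\le0$ outside this interval, $m\ge\la\phi_i,\mu\ra\ge w_i\ge1$. Also $\la x_i^2,\nu\ra\le w_i^2$. Hence
$$\la D\Gamma_i,\nu\ra\ge m-w_i/2\ge m/2,\qquad \nu(\R)\le m+w_i^2\le2m^2.$$
The Cauchy-Schwarz inequality gives \eqref{eq:v}.

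Choose a smooth positive function $\kappa$ on $[0,\infty)$ with $\kappa(v)=v^{-1/2}$ for $v\ge1/8$. Set
$$\gamma_i(x,\mu)=\big[\chi(x_i)\,\beta_i(\Gamma(\mu))\,\kappa(v_i(\mu))\big]^2,\qquad \gamma=\sum_{i=0}^3\gamma_i,\qquad b=\sum_{i=0}^3\frac{x_i^3\,\gamma_i}{8w_i^2(2w_i+1)}.$$
By \eqref{eq:D}, $b\,\partial_xD\Gamma_i+\frac12\gamma D^2\Gamma_i(\mu,x,x)=0$ for all $x$ and $\mu$. So $\Gamma_i(\mu_s)$ is a local martingale along every superprocess. These local martingales are orthogonal because the supports are disjoint. The bracket rate of the $i$-th one is $\beta_i^2\kappa(v_i)^2v_i$, which equals $\beta_i^2$ by \eqref{eq:v}. This is (a).

For (c), take $e=\chi(x_1)^2D\Gamma_1(\mu,\cdot)$. Only $\Gamma_1$ changes along $\mu^\eps$, and its derivative at $\eps=0$ is $v_1\ge1/8$.

We finally check regularity. As functions of their defining integrals, $\Gamma_i$ and $1/(w_i^2(2w_i+1))$ have bounded first and second derivatives. So does
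$$v_i=\la\chi(x_i)^2\phi_i^2,\mu\ra-w_i^{-1}\la\chi(x_i)^2\phi_i\psi_i,\mu\ra+\tfrac14w_i^{-2}\la\chi(x_i)^2\psi_i^2,\mu\ra,$$
because the last two integrals are at most $Cw_i^2$ in size. The function $\kappa$ and its derivatives are bounded. The properties of $\beta_i$ and $\beta_i^2$ now show that $(b,\gamma)$ is $\omega$-regular.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Apply Proposition \ref{prop:embed} to the coefficients of \eqref{eq:sde}, and let $g=G\circ\Gamma_*$. None of $b,\gamma,g$ depends on $T$.

Let $(\mu_s)$ be any superprocess started from $(t,\mu)$, and let $\zeta$ now denote the first time at which $\Gamma_*(\mu_s)=0$. Define
$$\tilde\mu_s=1_{(-\infty,5)}\,\mu_s+1_{[5,\infty)}\,\mu_{s\wedge\zeta}.$$
The coefficients vanish for $x\in[2,8]$, so the restriction of $\mu_s$ to $(2,8)$ is constant in time. On $(-\infty,5)$ they depend only on the restriction of the measure to that half-line. On $[5,\infty)$ they vanish when $\Gamma_*=0$. Hence $\tilde\mu$ is again a superprocess, and $\Gamma(\tilde\mu)$ is a copy of the absorbed process $(Y,Z)$. In particular (b) holds.

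By Lemmas \ref{lem:cont} and \ref{lem:lift}, every $U_\ell$ is a bounded viscosity solution with terminal value $g$. The measure $\mu_*=3\sum_{i=0}^3\delta_{10i}$ has $\Gamma(\mu_*)=0$. For $\ell=\eps h$ with $0\le\eps\le\eps_0$,
$$U_\ell(0,\mu_*)=\eps\,E_0\int_0^Th(T-t)\,dL_t.$$
The expectation is positive because $s_0<T$. So these solutions are all different.

For every superprocess we have $g(\mu_T)\ge g(\mu_{T\wedge\zeta})=g(\tilde\mu_T)$, since $G\ge0$ and $G(0)=0$. Moreover $E[g(\tilde\mu_T)]=U_0(t,\mu)$. Therefore $V=U_0$.
\end{proof}

\subsection{Some corollaries}

\begin{remark}
Replacing $(b,\gamma)$ by $(\eps b,\eps\gamma)$ amounts to replacing $T$ by $\eps T$. So the coefficients in Theorem \ref{thm:main} can have arbitrarily small supremum norms and Lipschitz constants. Also, the proof of Lemma \ref{lem:lift}, applied to $(Y,Z)$ itself, shows that all the $u_\ell$ are continuous viscosity solutions of $\partial_su=\frac12\sum_i\beta_i^2\partial_i^2u$ on $\R^4$ with the same initial value $G$.
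\end{remark}

Nondegenerate spatial motion does not restore comparison.

\begin{corollary}\label{cor:sigma}
Let $I(\omega)<\infty$, let $\sigma$ be any constant and let $T>0$. There are an $\omega$-regular pair $(b,\gamma)$, a bounded viscosity subsolution $U$ and a bounded viscosity supersolution $W$ such that $U(T,\cdot)=W(T,\cdot)$ and $U>W$ at some point.
\end{corollary}

\begin{proof}
Let $\chi_i(x)=\chi(x-10i)$ and $\Gamma_i(\mu)=\la\chi_i,\mu\ra-2$ for $i=0,\dots,3$. Choose $\mu_*$ with a positive density and $\Gamma(\mu_*)=0$. For large $R$ it belongs to
$$O=\big\{\mu:\ \mu(\R)<R,\ \ \la\chi_i^2,\mu\ra>1/R\text{ and }\la(\chi_i')^2,\mu\ra>1/R\text{ for all }i\big\}.$$
Take a smooth positive $\kappa$ with $\kappa(v)=v^{-1/2}$ for $v\ge1/R$. With $\beta_i$ as in \eqref{eq:sde}, set
\begin{align*}
\gamma(x,\mu)&=\sum_i\Big[\chi\Big(\frac{x-10i}2\Big)\,\beta_i(\Gamma(\mu))\,\kappa(\la\chi_i^2,\mu\ra)\Big]^2,\\
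b(x,\mu)&=-\frac{\sigma^2}2\,\chi\Big(\frac{\mu(\R)}R\Big)\sum_i\la\chi_i'',\mu\ra\,\kappa(\la(\chi_i')^2,\mu\ra)^2\,\chi_i'(x).
\end{align*}
This pair is $\omega$-regular. On $O$ we have $\la b\chi_i'+\frac12\sigma^2\chi_i'',\mu\ra=0$ and $\la\gamma\chi_i\chi_j,\mu\ra=\beta_i^21_{\{i=j\}}$, which is (a). For (b), omit the terms $i\ge1$ from $\gamma$ until the exit from $O$. Then $\Gamma_*$ stays at $0$, so the omitted terms do vanish. For (c), take $e=\chi_1$.

Apply Lemma \ref{lem:lift} with horizon $T+1$ to the weights $0$ and $\ell=\eps_0h1_{(1,\infty)}$, and restrict $U_0$ and $U_\ell$ to $t\le T$. The two functions agree at $t=T$. For small $T-t$,
\begin{equation}\label{eq:gain}
U_\ell(t,\mu_*)-U_0(t,\mu_*)\ge\eps_0h(1)\,E_0|Y_{T-t}|\ge c\sqrt{T-t}.
\end{equation}
Let $K>\sup U_\ell$. Choose a bounded smooth cylindrical $\Pi\ge0$ with $\Pi(\mu_*)=0$ and $\Pi=2K$ outside a closed subset of $O$. Then $C_1=\sup|\HH[\Pi]|$ is finite. Define
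$$U^1=\max\{U_\ell-\Pi,-K\}-C_1(T-t),\qquad W=\min\{U_0+\Pi,K\}+C_1(T-t).$$
The equation is linear, and near every point outside $O$ the maximum and the minimum select the constants. So $U^1$ is a subsolution and $W$ is a supersolution on $[0,T)\times M$. We have $U^1(T,\cdot)\le W(T,\cdot)$, while \eqref{eq:gain} gives $U^1(t,\mu_*)>W(t,\mu_*)$ for $t<T$ close to $T$.

It remains to match the terminal values. The function $g=W(T,\cdot)$ is continuous, cylindrical, and constant for $\mu(\R)\ge R$. Choose smooth cylindrical $g_n$ with $g-1/n\le g_n\le g$, and constants $K_n\to\infty$ with $|\HH[g_n]|\le K_n$. Let
$$U=\max\Big\{U^1,\ \sup_n\big(g_n-K_n(T-t)\big)\Big\}.$$
For $t<T$ this is locally a maximum of finitely many subsolutions. It is continuous at $t=T$, where it equals $g$.
\end{proof}

The continuity hypothesis in \cite[Theorem 5.4]{Li} is not automatic either. For this it is enough to transfer the example of \cite{WY}.

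\begin{corollary}\label{cor:disc}
Let $I(\omega)<\infty$ and $\sigma=0$. There are an $\omega$-regular pair $(b,\gamma)$ and a bounded smooth cylindrical $g$ such that $V(t,\cdot)$ is discontinuous for every $t<T$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:embed} with $\beta_0=0$ and $\beta_i=\chi(|z|)k(|z|)|z|$ for $i\ge1$; the proof of Lemma \ref{lem:beta} covers these functions. Let $g=G\circ\Gamma_*$. The constant process at $\mu_*=3\sum_i\delta_{10i}$ is a superprocess, so $V(t,\mu_*)=0$.

Take $\mu^n\to\mu_*$ with $\Gamma_*(\mu^n)\ne0$, and suppose that $V(t,\mu^n)\to0$. Put $s=T-t$. Along suitable superprocesses from $\mu^n$, the processes $Z^n=\Gamma_*(\mu_{t+\cdot})$ satisfy $E|Z^n_s|^2\to0$. By Doob's inequality, $\sup_{v\le s}|Z^n_v|\to0$ in probability. Each $Z^n$ is a time change of a three-dimensional Brownian motion, so it never hits $0$. Until the first time $\theta_n$ at which $|Z^n|=1$, the drift of $\tau(|Z^n|)$ is at least $98$. Thus $E[\tau(|Z^n_{s\wedge\theta_n}|)]\ge98E[s\wedge\theta_n]$. The left side tends to $0$ and the right side to $98s$, a contradiction.
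\end{proof}

\section{Comparison theorem for deterministic motion}\label{sec4}

We return to a general compact action set $A$. Both $\gamma$ and $f$ may depend on the action.

\begin{theorem}[Comparison]\label{thm:comp}
Let $I(\omega)=\infty$ and $\sigma=0$. Suppose that $b$ is Lipschitz and independent of $a$, and that $\gamma$ satisfies \eqref{eq:root}. Let $U$ be a viscosity subsolution and $W$ a viscosity supersolution of \eqref{eq:hjb}, both of polynomial growth. If $U(T,\cdot)\le W(T,\cdot)$, then $U\le W$.
\end{theorem}

We reduce the problem to finitely supported measures, following the idea of \cite{CKLS}. Closed balls of $M$ are not compact, so we first prove a perturbation lemma in the spirit of \cite{BP}.

\begin{lemma}\label{lem:var}
Let $B\subset[0,T]\times M$ be nonempty, closed and of bounded mass, and let $F$ be bounded and continuous on $B$. For each $\eps\in(0,1]$ there is a smooth $\vartheta\ge0$ with $\|\vartheta\|_{C^2}\le C\eps$ such that $F(t,\mu)-\la\vartheta,\mu\ra$ attains its maximum on $B$.
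\end{lemma}

\begin{proof}
Let $c_j=\eps2^{-j}$, $F_0=F$ and $R_0=1$. Given $F_{j-1}$, choose $(t_j,\mu_j)$ at which $F_{j-1}\ge\sup F_{j-1}-c_j/j$. Then choose $R_j\ge R_{j-1}$ so that $\vartheta_j=1-\chi(\cdot/R_j)$ satisfies $\la\vartheta_j,\mu_j\ra\le c_j/j$. Put $F_j=F_{j-1}-c_j\la\vartheta_j,\cdot\ra$.

Let $\vartheta=\sum_{j\ge1}c_j\vartheta_j$ and $F_\infty=F-\la\vartheta,\cdot\ra$. The functions $\vartheta_j$ decrease with $j$, so evaluation at $(t_j,\mu_j)$ gives $\sup F_\infty\ge\sup F_{j-1}-2c_j/j$. On the other hand, $F_\infty\le\sup F_{j-1}-c_j\la\vartheta_j,\cdot\ra$. Along a maximizing sequence for $F_\infty$ we therefore have $\limsup\la\vartheta_j,\mu\ra\le2/j$ for every $j$. The sequence is tight, and any limit point is a maximizer.
\end{proof}

Let $M_n$ be the closed set of measures supported on at most $n$ points. Let $E_n$ be the set of $q=(m_1,\dots,m_n,x_1,\dots,x_n)$ with $m_i>0$ and $x_1<\dots<x_n$, and put $\iota(q)=\sum_im_i\delta_{x_i}$. The map $\iota$ is a locally Lipschitz homeomorphism from $E_n$ onto $M_n\setminus M_{n-1}$. It extends continuously to $\overline{E_n}$ and sends the boundary into $M_{n-1}$. For $n=0$, the set $E_0$ is one point, $M_0=\{0\}$ and $M_{-1}=\emptyset$.

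\begin{lemma}\label{lem:restrict}
Under the assumptions of Theorem \ref{thm:comp}, $U(t,\iota(q))$ is a viscosity subsolution and $W(t,\iota(q))$ is a viscosity supersolution of $-\partial_tu-\HH_n[u]=0$ on $(0,T)\times E_n$, where
$$\HH_n[u]=\sum_{i=1}^n\Big(b(x_i,\iota(q))\,\partial_{x_i}u+m_i\inf_{a\in A}\big[\tfrac12\gamma(x_i,\iota(q),a)\,\partial_{m_i}^2u+f(x_i,\iota(q),a)\big]\Big).$$
\end{lemma}

\begin{proof}
Let $e(r)=r^2/(1+r^2)$ and
$$P(\mu)=\int\prod_{0\le i<j\le n}e(x_i-x_j)\,\mu(dx_0)\cdots\mu(dx_n).$$
This function is nonnegative and vanishes exactly on $M_n$. The integrand is zero when two arguments coincide, so $D^2P(\mu,x,x)=0$. We have $|(b(x,\mu)-b(x',\mu))e'(x-x')|\le Ce(x-x')$, because $b$ is Lipschitz and $|re'(r)|\le2e(r)$. Hence $|\la b\,\partial_xDP,\mu\ra|\le CP(\mu)$. Since $b$ is uncontrolled and $\sigma=0$, it follows that on sets of bounded mass
\begin{equation}\label{eq:pen}
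\big|\HH[\varphi+\lambda P+\la\vartheta,\cdot\ra]-\HH[\varphi]\big|\le C\big(|\lambda|P+\|\vartheta\|_{C^2}\big),\qquad\lambda\in\R.
\end{equation}

Suppose that $\psi$ is smooth and that $U(t,\iota(q))-\psi(t,q)$ has a strict local maximum, equal to $0$, at $(t^*,q^*)$. Let $\mu^*=\iota(q^*)$. Choose smooth $\eta_i:\R\to[0,1]$ with disjoint compact supports and $\eta_i=1$ near $x_i^*$. Near $\mu^*$, define $\varphi$ by substituting
$$m_i=\la\eta_i,\mu\ra,\qquad x_i=\la x\eta_i,\mu\ra/\la\eta_i,\mu\ra$$
into $\psi$, and extend it to a test function by a cutoff. Then $\varphi(t,\iota(q))=\psi(t,q)$ near $(t^*,q^*)$. The chain rule gives $\HH[\varphi](t^*,\mu^*)=\HH_n[\psi](t^*,q^*)$.

Let $B$ be a small closed ball around $(t^*,\mu^*)$. By Lemma \ref{lem:var}, the function $U-\varphi-P/\eps-\la\vartheta_\eps,\cdot\ra$ has a maximizer $(t_\eps,\mu_\eps)$ in $B$, for some $\vartheta_\eps\ge0$ with $\|\vartheta_\eps\|_{C^2}\le C\eps$. Comparing with the value at $(t^*,\mu^*)$ gives
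\begin{equation}\label{eq:P}
0\le P(\mu_\eps)/\eps\le(U-\varphi)(t_\eps,\mu_\eps)+C\eps.
\end{equation}
On $B$ the support of each $\eta_i$ carries mass at least $c$. So $P(\mu)\ge c\,\mu(\{|x|\ge R\})$ on $B$ for a fixed large $R$, and the measures $\mu_\eps$ are tight along any sequence $\eps\to0$. By \eqref{eq:P}, every limit point has its measure in $M_n$ and satisfies $U-\varphi\ge0$. It must therefore be $(t^*,\mu^*)$. Then \eqref{eq:P} also shows that $P(\mu_\eps)/\eps\to0$.

For small $\eps$ the maximizer is interior to $B$. We write the subsolution inequality there, use \eqref{eq:pen} and let $\eps\to0$. This gives $\partial_t\psi+\HH_n[\psi]\ge0$ at $(t^*,q^*)$. The argument for $W$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Finitely supported measures are dense and $U,W$ are continuous. So it suffices to prove $U\le W$ on $(0,T)\times M_n$ for each $n\ge0$. We argue by induction. Suppose that the inequality holds for $M_{n-1}$ and fails for $M_n$.

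Let $p\geq1$ be a growth exponent for $U$ and $W$, and set
$$\Theta(q)=\Big(1+\sum_im_i\Big)^{p+1}+\sum_i\sqrt{1+x_i^2}.$$
Since $b$ and $\gamma$ are bounded, there is $\Lambda\ge1$ such that $\HH_n[\psi+\lambda\Theta]\le\HH_n[\psi]+(\Lambda-1)\lambda\Theta$ for all $\lambda\ge0$. For $\eta>0$ define
$$u(t,q)=U(t,\iota(q))-\eta e^{\Lambda(T-t)}\Theta(q)-\eta/t,\qquad w(t,q)=W(t,\iota(q)).$$
By Lemma \ref{lem:restrict}, in the viscosity sense,
\begin{equation}\label{eq:strict}
\partial_tu+\HH_n[u]\ge\eta,\qquad \partial_tw+\HH_n[w]\le0.
\end{equation}
Fix $\eta$ so small that $\sup(u-w)>0$. The function $u-w$ tends to $-\infty$ as $t\to0$ or $|q|\to\infty$. It is negative at $t=T$, and also on the boundary of $E_n$ by the induction hypothesis. So its maximizers form a nonempty compact set in the interior of some compact set $[t_1,t_2]\times K\subset(0,T)\times E_n$.

We double the variables with a concave penalty of the kind used for SDEs in \cite{FZ}. For $\alpha,\eps>0$ let
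$$\Xi_\eps(s)=\alpha\int_0^s\frac{dv}{\eps+\omega(\sqrt v)^2}.$$
Let $(t_\eps,q_\eps,q_\eps')$ maximize $u(t,q)-w(t,q')-\Xi_\eps(|q-q'|^2)$ on $[t_1,t_2]\times K^2$, and put $r_\eps=|q_\eps-q'_\eps|$. Since $I(\omega)=\infty$, we have $\Xi_\eps(s)\to\infty$ as $\eps\to0$ for each $s>0$. Hence $r_\eps\to0$ for fixed $\alpha$. All limit points maximize $u-w$, so $(t_\eps,q_\eps,q'_\eps)$ is an interior point for small $\eps$.

The concave function $\Xi_\eps$ lies below its tangent at $r_\eps^2$. The same point therefore maximizes
$$u(t,q)-w(t,q')-\lambda_\eps|q-q'|^2,\qquad\text{where }\lambda_\eps=\frac{\alpha}{\eps+\omega(r_\eps)^2}.$$
The parabolic theorem of sums \cite[Theorem 8.3]{CIL} gives elements of the closed superjet of $u$ and the closed subjet of $w$. They have the same time derivative and the same gradient $2\lambda_\eps(q_\eps-q_\eps')$, and their matrices satisfy
$$\xi\cdot S\xi-\xi'\cdot S'\xi'\le6\lambda_\eps|\xi-\xi'|^2\qquad\text{for all }\xi,\xi'.$$
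On $K$, the functions $\sqrt{m_i\gamma(x_i,\iota(q),a)}$ have modulus $C\omega$ uniformly in $a$. We take for $\xi$ and $\xi'$ their values at $q_\eps$ and $q'_\eps$, multiplied by the unit vector in the direction $m_i$. Subtracting the inequalities \eqref{eq:strict}, and using the uniform continuity of $f$ on compact sets, we obtain
$$\eta\le C\lambda_\eps\big(r_\eps^2+\omega(r_\eps)^2\big)+o(1)\le C\alpha+o(1)\qquad\text{as }\eps\to0.$$
The constant $C$ does not depend on $\alpha$ or $\eps$. For small $\alpha$ this is a contradiction.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:comp} combine into the following criterion.

\begin{corollary}\label{cor:iff}
Let $\omega$ be a modulus. Consider the equations \eqref{eq:hjb} with $\sigma=0$, with $b$ bounded, Lipschitz and uncontrolled, and with $\gamma$ bounded, Lipschitz and satisfying \eqref{eq:root}. All of them have at most one viscosity solution of polynomial growth for each terminal value if and only if $I(\omega)=\infty$.
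\end{corollary}

\section{Conclusion}

In the first part, we showed that bounded Lipschitz coefficients do not make the value function the only viscosity solution once branching is allowed. This is so even when there is no control, the terminal cost is smooth and the value function is continuous. Comparison can also fail under Brownian spatial motion, and for $\sigma=0$ the value function can be discontinuous.

In the second part, we found the exact regularity that restores uniqueness for uncontrolled deterministic motion. It is the Watanabe-Yamada condition $I(\omega)=\infty$ on $\sqrt\gamma$. Corollary \ref{cor:sigma} shows that this condition remains necessary for a general comparison theorem when $\sigma$ is a nonzero constant. We have not proved that it is sufficient when $\sigma\ne0$ or when the drift is controlled. In those cases atoms can spread or split, and the reduction of Section \ref{sec4} does not apply.

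\begin{thebibliography}{99}

\bibitem{BP} J.~M. Borwein and D.~Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. \emph{Trans. Amer. Math. Soc.}, 303:517--527, 1987.

\bibitem{Br} K.~K. Brustad. On the comparison principle for second order elliptic equations without first and zeroth order terms. arXiv:2008.08399, 2020.

\bibitem{CK} C.~Costantini and T.~G. Kurtz. Viscosity methods giving uniqueness for martingale problems. \emph{Electron. J. Probab.}, 20, 2015.

\bibitem{CKLS} A.~M.~G. Cox, S.~K\"allblad, M.~Larsson and S.~Svaluto-Ferro. Controlled measure-valued martingales: a viscosity solution approach. arXiv:2109.00064, 2021.

\bibitem{CIL} M.~G. Crandall, H.~Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27:1--67, 1992.

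\bibitem{EHLT} I.~Ekren, X.~He, T.~Lan and X.~Tan. Comparison of viscosity solutions for a class of non-linear PDEs on the space of finite nonnegative measures. arXiv:2601.10586, 2026.

\bibitem{FZ} S.~Fang and T.~Zhang. A study of a class of stochastic differential equations with non-Lipschitzian coefficients. \emph{Probab. Theory Related Fields}, 132:356--390, 2005.

\bibitem{Gi} I.~V. Girsanov. An example of non-uniqueness of the solution of the stochastic equation of K.~It\^o. \emph{Theory Probab. Appl.}, 7:325--331, 1962.

\bibitem{Li} S.~Li. An It\^o-type formula for some measure-valued processes and its application on controlled superprocesses. arXiv preprint, October 2024.

\bibitem{MR} S.~M\'el\'eard and S.~Roelly. Interacting measure branching processes. Some bounds for the support. \emph{Stochastics Stochastics Rep.}, 44:103--121, 1993.

\bibitem{Oc} A.~Ocello. Controlled superprocesses and HJB equation in the space of finite measures. arXiv:2306.15962, version of November 2024.

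\bibitem{Oc2} A.~Ocello. Controlled interacting branching diffusion processes: a viscosity approach. arXiv:2601.11294, 2026.

\bibitem{WY} S.~Watanabe and T.~Yamada. On the uniqueness of solutions of stochastic differential equations II. \emph{J. Math. Kyoto Univ.}, 11:553--563, 1971.

\end{thebibliography}

\end{document}
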